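# The Exact Convergence Threshold of Circular Belief Propagation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Circular Belief Propagation (CBP) modifies Belief Propagation with gains $\kappa$ and loop corrections $\alpha$. Bouttier, Jardri and Denève showed that it converges on any Ising model once $\kappa$ and $\alpha$ are equal and small enough. This leaves open what loop correction can achieve at a given gain. We answer this question for every graph. A directed $\alpha$ that makes CBP converge for all inputs and all couplings within given bounds, on the graph and on its finite covers, exists if and only if an explicit number $\Lambda$ is at most $1$. One concave entropy maximization yields both $\Lambda$ and an optimal $\alpha$. The condition is strictly weaker than the known one on every connected graph with more than one cycle. At uniform gain, requiring $\alpha$ to be symmetric costs at most a factor $\sqrt2$, and this constant is optimal. We also show that on $K_{3,3}$ with unit weights no symmetric $\alpha$ alone stabilizes CBP, a phenomenon that those authors conjectured.

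## 1 Introduction

Belief Propagation (BP) computes exact marginals on trees, but it may fail to converge on graphs with cycles and strong interactions. Circular BP (Bouttier et al., 2024) has two sets of parameters that address this failure. The gains $\kappa$ rescale the beliefs. The loop corrections $\alpha$ set how much of an incoming message is subtracted before a reply is sent.

The main theorem of that work states that some choice of $(\alpha,\kappa)$ makes CBP converge for all inputs and all rescalings of the couplings. Its proof takes $\alpha=\kappa\to0$. This choice cancels the opposite message exactly as BP does, so convergence comes entirely from shrinking the beliefs.

Here we determine how large the gains can be. We construct an optimal loop correction for every graph and prove a matching obstruction for all other loop corrections.

Sections 2–4 give the background, define the threshold and discuss earlier work. Section 5 states the results, and Section 6 evaluates them on examples. The Appendices contain the full proofs.

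## 2 Background

### 2.1 Circular BP for Ising models

Let $G$ be a finite connected simple graph with $n$ nodes, at least one cycle, and nonzero edge weights $J_{ij}$. Its *core* is what remains after repeatedly deleting leaves. With $f(x,J)=\operatorname{arctanh}(\tanh J\tanh x)$, CBP runs the parallel update $M^{\rm new}=F(M)$ given by
$$
M^{\rm new}_{i\to j}=f\big(B_i-\alpha_{i\to j}M_{j\to i},\,\beta_{ij}J_{ij}\big),\qquad 
B_i=\kappa_i\Big(\sum_{k\in\mathcal N(i)}M_{k\to i}+\gamma_iM_{{\rm ext}\to i}\Big).
$$
We take $\kappa_i>0$ and $\beta_{ij}=\beta_{ji}$. We call $\alpha$ *symmetric* if $\alpha_{i\to j}=\alpha_{j\to i}$. Bouttier et al. use symmetric $\alpha$ in their main text and directed $\alpha$ in their Appendix B. We treat both.

Fix bounds $\tau_{ij}=\tau_{ji}\in(0,1]$. We call $\beta$ *admissible* if the slopes $\theta_{ij}=\tanh(\beta_{ij}J_{ij})$ satisfy $|\theta_{ij}|\le\tau_{ij}$. The choice $\tau\equiv1$ allows every $\beta$, as in the theorem of Bouttier et al. The choice $\tau_{ij}=\tanh|J_{ij}|$ allows $|\beta_{ij}|\le1$.

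With zero input, $M=0$ is a fixed point. The nonzero entries of the Jacobian there are
$$
L_{i\to j,\,k\to i}=\theta_{ij}\big(\kappa_i-\alpha_{i\to j}\mathbb 1_{k=j}\big).
$$
We write $\rho$ for the spectral radius. We also write
$$
C_i=\kappa_i\mathbf 1\mathbf 1^{\top}-\operatorname{diag}(\alpha_{i\to j})_{j\in\mathcal N(i)}
$$
for the matrix that node $i$ applies to its incoming messages.

### 2.2 Convergence and graph covers

We say that CBP *converges* if the messages tend to a single fixed point, uniformly in their initial values. This is what the contraction arguments of Mooij and Kappen (2007) and Bouttier et al. provide. It implies Lyapunov stability of the fixed point. Hence CBP does not converge at zero input if $\rho(L)>1$.

A *finite cover* of $G$ is a finite graph with a homomorphism onto $G$ that is bijective on each neighborhood. The graph $G$ covers itself. On a cover, $J,\tau,\kappa,\alpha$ are copied from $G$, while $\beta,\gamma,M_{\rm ext}$ may be chosen freely.

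We call $\alpha$ *stabilizing* if CBP converges on every finite cover of $G$, for all admissible $\beta$, all $\gamma$ and all $M_{\rm ext}$.

## 3 Optimal loop correction

### 3.1 Definition

For nonnegative edge weights $q_{ij}=q_{ji}$, put $q_i=\sum_jq_{ij}$. Let $\mathcal Q$ be the polytope defined by
$$
\sum_iq_i=1,\qquad q_{ij}\le q_i/2\quad\text{for all } i \text{ and } j\in\mathcal N(i).
$$
The threshold is
$$
\Lambda=\exp\max_{q\in\mathcal Q}\Phi(q),\qquad 
\Phi(q)=\sum_i\sum_{j\in\mathcal N(i)}q_{ij}\log\frac{\kappa_i\tau_{ij}\,q_i}{2q_{ij}},\tag{1}
$$
where terms with $q_{ij}=0$ are zero. The function $\Phi$ is concave.

Fix a maximizer $q$. By Lemma A.2, it is positive exactly on the edges of the core. Define
$$
\alpha^\star_{i\to j}=\frac{\kappa_iq_i}{2q_{ij}}\ \text{ on core edges},\qquad 
\alpha^\star_{i\to j}=\kappa_i\ \text{ on the other edges}.\tag{2}
$$

### 3.2 Interpretation

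The numbers $q_{ij}/q_i$ are the transition probabilities of a reversible random walk. Thus (1) maximizes entropy rate plus average log-gain, over walks that take no edge with probability above $1/2$. Since $\alpha^\star_{i\to j}\ge\kappa_i$, the optimal rule subtracts at least as much of the opposite message as BP does.

Let $S$ be the symmetric matrix with entries $S_{ij}=\sqrt{\kappa_i\kappa_j}\,\tau_{ij}$ on edges and zero elsewhere. Symmetrizing (1) and applying Jensen's inequality gives
$$
\Lambda\le\tfrac12\sum_{i,j}S_{ij}\sqrt{q_iq_j}\le\tfrac12\rho(S).\tag{3}
$$

## 4 Related work

### 4.1 Convergence results of Bouttier et al. (2024)

Theorems 5.1–5.3 of Bouttier et al. adapt the BP criterion of Mooij and Kappen (2007). For the worst admissible $\beta$, they use the matrix
$$
A_{i\to j,\,k\to i}=\tau_{ij}\,\big|\kappa_i-\alpha_{i\to j}\mathbb 1_{k=j}\big|
$$
and need at least $\rho(A)<1$. Passing to a finite cover does not change $\rho(A)$, so their guarantees also hold on covers.

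The matrix $A$ is entrywise smallest at $\alpha_{i\to j}=\kappa_i$. There it is a weighted non-backtracking matrix, which we call $A_0$. These criteria therefore never go beyond $\rho(A_0)<1$, and they cannot detect any benefit of loop correction. We know of no later convergence theorem for CBP.

In their Appendix D, the authors conjecture that on some weighted graphs no $\alpha$ makes CBP converge when $(\kappa,\beta,\gamma)=(\mathbf 1,\mathbf 1,\mathbf 1)$. They make a similar conjecture for Fractional BP, which we do not consider.

### 4.2 Link to reweighted message passing and graph covers

Roosta et al. (2008) and Liu et al. (2020) give convergence conditions for reweighted BP, whose update differs from that of CBP. Closest to our mechanism, Rebeschini and Tatikonda (2017) use negative backtracking weights to accelerate linear consensus. Ruozzi and Tatikonda (2013) characterize walk-summable Gaussian models through their covers. The constraints $q_{ij}\le q_i/2$ define the fundamental cone of a cycle code (Koetter et al., 2005).

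Several of our tools come from elsewhere. The reflection in Appendix A is the one used in quantum walks (Szegedy, 2004). Choosing $\alpha$ at a single node amounts to approximating a rank-one matrix by a diagonal one (see Bottazzi and Varela, 2025). Building a cover from consistent rational frequencies is standard in coding theory (Vontobel, 2013). The maximum principle for the spectral radius is due to Vesentini (1968).

## 5 Convergence properties of Circular BP

We begin with a criterion that keeps the signs in $C_i$. We say that $\alpha$ *contracts by $r$* if $\alpha_{i\to j}=\kappa_i$ off the core and there are numbers $g_{ij}>0$, one for each oriented core edge, such that
$$
\tau_{ij}^2g_{ij}g_{ji}\le r^2,\qquad -D_i\preceq C_i\preceq D_i,\qquad D_i=\operatorname{diag}(g_{ij})_j.\tag{4}
$$
Here $C_i$ is restricted to core neighbors. By Lemma A.1, such an $\alpha$ is stabilizing if $r\le1$. If $r<1$, the error after $t$ iterations is $O(r^t)$.

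### 5.1 The exact threshold

**Theorem 5.1.** *The loop correction $\alpha^\star$ contracts by $\Lambda$.*

**Theorem 5.2.** *For every real directed $\alpha$ and every $r<\Lambda$, there are a finite bipartite cover of $G$ and an admissible $\beta$ on it, with all $\beta_{ij}J_{ij}>0$, such that $\rho(L)>r$.*

The proofs are in Appendices A and B. Together they identify $\Lambda$ as the optimal worst-case rate and give the main result.

**Theorem 5.3.** *For every $G$, $\tau$ and $\kappa$, a stabilizing directed $\alpha$ exists if and only if $\Lambda\le1$. In that case $\alpha^\star$ is stabilizing. Moreover,*
$$
\Lambda\le\rho(A_0)\le2\Lambda,\tag{5}
$$
*and the first inequality is strict whenever $G$ has more than one cycle.*

*Proof.* If $\Lambda\le1$, apply Theorem 5.1 and Lemma A.1. If $\Lambda>1$, Theorem 5.2 with $r=1$ gives an unstable fixed point for every $\alpha$. The comparison (5) is proved in Appendix B.2. ∎

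Taking $\tau\equiv1$ gives the sharp form of the theorem of Bouttier et al. It describes all positive gains for which some directed $\alpha$ yields convergence on all covers, for every $(\beta,\gamma,M_{\rm ext})$.

### 5.2 Symmetric loop corrections

**Theorem 5.4.** *Suppose that $\kappa$ is uniform.*

1. *The symmetric choice $\alpha_{ij}=\min(\alpha^\star_{i\to j},\alpha^\star_{j\to i})$ contracts by $\Lambda\sqrt{2-\chi}$, where $\chi\in(0,1]$ is the minimum of $q_i/q_j$ over oriented core edges. In particular, it is stabilizing if $\Lambda\le1/\sqrt2$, and it is optimal if $q_i$ is constant on the core.*
2. *If all degrees are at least $3$, some uniform $\alpha$ contracts by a factor strictly below $\rho(A_0)$.*
3. *The constant $1/\sqrt2$ is optimal. For every $\Lambda_0>1/\sqrt2$ there is an instance with $\kappa=\mathbf 1$ and $\Lambda=\Lambda_0$ in which every symmetric $\alpha$ has $\rho(L)>1$ for some admissible $\beta$ on $G$ itself.*

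The proof is in Appendix C.

### 5.3 Obstructions on the graph itself

When the interactions are spread over many edges, covers are not needed to obtain nearly the same threshold.

**Theorem 5.5.** *Let $\eta^2=\max_i\sum_jS_{ij}^2$. For every directed $\alpha$, on $G$ itself,*
$$
\sup_{\beta\ \rm admissible}\rho(L)\ \ge\ \tfrac12\rho(S)-6\eta\log n\ \ge\ \Lambda-6\eta\log n .
$$

The last theorem proves the conjecture on CBP recalled in Section 4.1, with convergence understood as in Section 2.2.

**Theorem 5.6.** *Let $G=K_{d,d}$ have uniform weight $J$ with $d(d-2)\tanh^4J>1$, for example $d=3$ and $J=1$. Take $(\kappa,\beta,\gamma)=(\mathbf 1,\mathbf 1,\mathbf 1)$ and zero input.*

*Then $\rho(L)>1$ for every symmetric $\alpha$, so CBP does not converge. For almost every symmetric $\alpha$, messages started from independent centered Gaussians have no limit with probability at least $1/2$.*

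Both proofs are in Appendix D.

## 6 Examples

Take uniform $\kappa$ and $\tau$, and degrees at least $2$. The uniform $q$ is optimal in each row below. For the first two rows this follows from (3). For the third, the constraints force $q$ to be constant along each path, and the entropy at a branch node is at most $\log d$.

| Graph | $\rho(A_0)/(\kappa\tau)$ | $\Lambda/(\kappa\tau)$ |
|---|---|---|
| $d$-regular | $d-1$ | $d/2$ |
| $(d_1,d_2)$-biregular | $\sqrt{(d_1-1)(d_2-1)}$ | $\sqrt{d_1d_2}/2$ |
| $d$-regular, edges replaced by paths of length $\ell$ | $(d-1)^{1/\ell}$ | $(d/2)^{1/\ell}$ |

On regular graphs, $\alpha^\star=\kappa d/2$ is symmetric. On a periodic square grid with $\kappa=\beta=\mathbf 1$, the choice $\alpha=2$ extends the guarantee from $\tanh|J_{ij}|<1/3$ to $\tanh|J_{ij}|\le1/2$.

The third row shows that the constraints in $\mathcal Q$ matter. There $\rho(S)\ge\kappa\tau\sqrt d$, so (3) can lose an arbitrarily large factor.

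## 7 Discussions and conclusion

Loop correction enlarges the range of convergent gains on every connected graph with more than one cycle. Formula (1) gives the exact extent of this improvement, and (5) shows that it never exceeds a factor $2$. The parameters (2) can also serve as a convergent starting point for learning.

The exact equivalence concerns directed $\alpha$ and all finite covers. For symmetric $\alpha$ at uniform gain, we determine the threshold exactly when $q_i$ is constant on the core. Otherwise we determine it only within the sharp factor $\sqrt2$. Our results concern convergence and do not bound the error of the resulting marginals.

## References

- T. Bottazzi and A. Varela. Minimal compact operators, subdifferential of the maximum eigenvalue and semi-definite programming. *Linear Algebra Appl.*, 2025.
- V. Bouttier, R. Jardri and S. Denève. Circular Belief Propagation for approximate probabilistic inference. arXiv:2403.12106, 2024.
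- M. Edelstein. On fixed and periodic points under contractive mappings. *J. London Math. Soc.* 37, 1962.
- R. Koetter, W.-C. W. Li, P. O. Vontobel and J. L. Walker. Pseudo-codewords of cycle codes via zeta functions. arXiv:cs/0502033, 2005.
- D. Liu, M. T. Vu, Z. Li and L. K. Rasmussen. $\alpha$ Belief Propagation for approximate inference. arXiv:2006.15363, 2020.
- J. M. Mooij and H. J. Kappen. Sufficient conditions for convergence of the sum–product algorithm. *IEEE Trans. Inf. Theory* 53(12), 2007.
- P. Rebeschini and S. Tatikonda. Accelerated consensus via Min-Sum Splitting. arXiv:1706.03807, 2017.
- T. G. Roosta, M. J. Wainwright and S. S. Sastry. Convergence analysis of reweighted sum-product algorithms. *IEEE Trans. Signal Process.* 56(9), 2008.
- N. Ruozzi and S. Tatikonda. Message-passing algorithms for quadratic minimization. *J. Mach. Learn. Res.* 14, 2013.
- M. Shub. *Global Stability of Dynamical Systems*. Springer, 1987.
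- M. Szegedy. Quantum speed-up of Markov chain based algorithms. *FOCS*, 2004.
- E. Vesentini. On the subharmonicity of the spectral radius. *Boll. Un. Mat. Ital.*, 1968.
- P. O. Vontobel. Counting in graph covers: a combinatorial characterization of the Bethe entropy function. *IEEE Trans. Inf. Theory* 59(9), 2013.

# Appendices

## A Sufficient condition – Full proofs

**Lemma A.1.** *If $\alpha$ contracts by $r\le1$, it is stabilizing. If $r<1$, the error after $t$ iterations is $O(r^t)$.*

*Proof.* Work on any finite cover, copying $g$ from $G$. Off the core, a message does not depend on its opposite. Messages directed toward the core therefore reach values independent of the initialization within $n$ steps, and then act as extra inputs. Messages directed away from the core are eventually Lipschitz functions of core messages at most $n$ steps earlier. So it suffices to treat the core.

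Use the norm $\|y\|^2=\sum_i\sum_jg_{ij}y_{j\to i}^2$. For $y=M-M'$, put
$$
z_{i\to j}=\kappa_i\sum_ky_{k\to i}-\alpha_{i\to j}y_{j\to i}.\tag{6}
$$
By (4), $D_i^{-1/2}C_iD_i^{-1/2}$ has Euclidean operator norm at most $1$. Hence $\sum_jz_{i\to j}^2/g_{ij}\le\sum_jg_{ij}y_{j\to i}^2$.

The derivative of $f$ in $x$ is $\theta(1-\tanh^2x)/(1-\theta^2\tanh^2x)$. Its modulus is below $\tau_{ij}$ for $x\ne0$. Therefore
$$
\|F(M)-F(M')\|^2\le\sum_{i,j}g_{ji}\tau_{ij}^2z_{i\to j}^2\le r^2\sum_{i,j}\frac{z_{i\to j}^2}{g_{ij}}\le r^2\|y\|^2,\tag{7}
$$
and the first inequality is strict unless $z=0$. Since $F$ takes values in a compact box $K$, this proves the case $r<1$.

For $r=1$, the map $F$ strictly decreases every nonzero distance, and we use the usual compactness argument (cf. Edelstein, 1962). The compact sets $F^t(K)$ decrease to a set $K_\infty$ with $F(K_\infty)=K_\infty$. Its diameter is attained, so it must be zero. This gives uniform convergence. ∎

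In the rest of Appendices A and B, sums and neighborhoods refer to the core.

**Lemma A.2.** *Every maximizer $q$ of (1) is positive exactly on the core edges. There are real numbers $\xi_{ij}$ such that, on every core edge,*
$$
\tau_{ij}^2\,\alpha^\star_{i\to j}\alpha^\star_{j\to i}=\Lambda^2e^{\xi_{ij}+\xi_{ji}},\tag{8}
$$
*and each core node $i$ is of one of two kinds:*

- *Free: $\xi_{ij}=0$ for all $j$.*
- *Tight: for some neighbor $j^*$ with $q_{ij^*}=q_i/2$ and some $\xi_i>0$, we have $\xi_{ij^*}=\xi_i$ and $\xi_{ij}=-\xi_i$ for $j\ne j^*$.*

*Proof.* The support of a point of $\mathcal Q$ has no node of degree one, so it lies in the core. The uniform weighting $\bar q$ of the core belongs to $\mathcal Q$.

Suppose that $q$ vanishes on a core edge. The core is connected, so $q_{ij}=0<q_i$ for some oriented core edge. Along $(1-\epsilon)q+\epsilon\bar q$, each such term of $\Phi$ gains $\bar q_{ij}\,\epsilon\log(1/\epsilon)+O(\epsilon)$. All other terms change by $O(\epsilon)$. This contradicts maximality.

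The constraints are affine, so the Karush–Kuhn–Tucker conditions hold. Let $\nu$ be the multiplier of $\sum_iq_i=1$, and let $\mu_{ij}\ge0$ be that of $2q_{ij}-q_i\le0$. With $\xi_{ij}=2\mu_{ij}-\sum_k\mu_{ik}$, differentiation with respect to the weight of edge $ij$ gives
$$
\log\big(\tau_{ij}^2\alpha^\star_{i\to j}\alpha^\star_{j\to i}\big)=2\nu+\xi_{ij}+\xi_{ji}.
$$
Since $\Phi$ is homogeneous of degree one, Euler's identity and complementary slackness give $\nu=\Phi(q)=\log\Lambda$.

At a node of degree at least $3$, positivity of $q$ allows at most one active constraint. At a node with exactly two neighbors $j,k$, both constraints are active and $\xi_{ij}=-\xi_{ik}$. In either case the node is free or tight. ∎

*Proof of Theorem 5.1.* Take $g_{ij}=\alpha^\star_{i\to j}e^{-\xi_{ij}}$. By (8), $\tau_{ij}^2g_{ij}g_{ji}=\Lambda^2$.

Fix $i$, let $v$ be the unit vector $(\sqrt{q_{ij}/q_i})_j$, and let $E=\operatorname{diag}(e^{\xi_{ij}/2})_j$. Then
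$$
D_i^{-1/2}C_iD_i^{-1/2}=E\,(2vv^\top-I)\,E .
$$
At a free node this matrix is orthogonal.

At a tight node, write $v=(e_{j^*}+w)/\sqrt2$, where $w$ is a unit vector orthogonal to $e_{j^*}$. The matrix exchanges $e_{j^*}$ and $w$, because the factors $e^{\pm\xi_i/2}$ cancel. On their orthogonal complement it equals $-e^{-\xi_i}I$.

Its norm is $1$ in both cases, which proves (4). ∎

For later use, note that
$$
\alpha^\star_{i\to j}>\kappa_i\ \Longrightarrow\ q_{ij}<q_i/2\ \Longrightarrow\ \xi_{ij}\le0\ \Longrightarrow\ \alpha^\star_{i\to j}\le g_{ij}.\tag{9}
$$

## B Necessary condition – Full proofs

### B.1 Proof of Theorem 5.2

Fix an arbitrary $\alpha$. We first find matrix-valued slopes with eigenvalue $\Lambda$, whatever $\alpha$ is. We then convert them into real slopes on a finite cover.

For complex $k\times k$ matrices $X_{i\to j}$ and messages $y_{i\to j}\in\mathbb C^k$, define
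$$
(L[X]y)_{i\to j}=\tau_{ij}X_{i\to j}\,z_{i\to j},
$$
with $z$ as in (6). We call $X$ *Hermitian* if $X_{j\to i}=X_{i\to j}^*$.

We use the following maximum principle. For a matrix polynomial $P(u)$ and $|u_0|\le1$,
$$
\rho(P(u_0))\le\max_{|u|=1}\rho(P(u)).\tag{10}
$$
To prove it, apply the scalar maximum principle to $\operatorname{tr}P(u)^t$ and use $\rho(P)=\limsup_t|\operatorname{tr}P^t|^{1/t}$.

**Step 1: an eigenvector independent of $\alpha$.** At each node choose unit complex numbers $\omega_{ij}$ with $\sum_jq_{ij}\omega_{ij}=0$. They exist by the polygon inequality, since $q_{ij}\le q_i/2$. At a tight node take $\omega_{ij^*}=1$ and $\omega_{ij}=-1$ otherwise. The vectors
$$
a_{ij}=\tfrac1{\sqrt2}(1,\omega_{ij})^\top,\qquad b_{ij}=\tfrac1{\sqrt2}(1,-\omega_{ij})^\top
$$
form an orthonormal basis of $\mathbb C^2$. Set
$$
X^0_{i\to j}=a_{ji}b_{ij}^*,\qquad y_{j\to i}=c_{ij}a_{ij},\qquad c_{ij}=\frac{q_{ij}e^{\xi_{ij}/2}}{\sqrt{\kappa_iq_i}}.
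$$
Since $b_{ij}^*a_{ij}=0$, the term containing $\alpha$ disappears, and
$$
\tau_{ij}\,b_{ij}^*z_{i\to j}
=\tau_{ij}\kappa_i\sum_k\frac{1-\overline{\omega_{ij}}\,\omega_{ik}}2\,c_{ik}
=\tfrac12\tau_{ij}\sqrt{\kappa_iq_i}\,e^{-\xi_{ij}/2}
=\Lambda c_{ji}.\tag{11}
$$
At a free node, the second equality uses $\sum_kq_{ik}\omega_{ik}=0$. At a tight node, only the $k$ with $\omega_{ik}=-\omega_{ij}$ contribute. These have total weight $q_i/2$ and satisfy $\xi_{ik}=-\xi_{ij}$. The last equality is (8).

Thus $L[X^0]y=\Lambda y$.

**Step 2: unitary slopes.** Let $X_{i\to j}(u)=a_{ji}b_{ij}^*+u^2b_{ji}a_{ij}^*$, so that $X(0)=X^0$. For $|u|=1$ we have $X(u)=uZ$, where
$$
Z_{i\to j}=\bar u\,a_{ji}b_{ij}^*+u\,b_{ji}a_{ij}^*
$$
is unitary and $Z_{j\to i}=Z_{i\to j}^*$. By (10), for one such $Z$ there are a number $\lambda$ with $|\lambda|\ge\Lambda$ and a new vector $y\ne0$ such that
$$
\lambda y_{i\to j}=\tau_{ij}Z_{i\to j}z_{i\to j}.\tag{12}
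$$

**Step 3: scalar slopes near $1$ on a finite cover.** Fix a small $\epsilon>0$. Let $\mathcal V_i\subset\mathbb C^2$ be the finite set of vectors $y_{j\to i}$ and $z_{i\to j}$, for $j\in\mathcal N(i)$.

Two non-parallel vectors span $\mathbb C^2$. So there is $c\in(0,1]$ such that
$$
\max\big(|s^*v|/|v|,\ |s^*v'|/|v'|\big)\ge c
$$
for all unit vectors $s$, all $i$, and all nonzero non-parallel $v,v'\in\mathcal V_i$.

Put $\delta=\epsilon c$. Define $h(s,0)=0$ and
$$
h(s,v)=s^*v\cdot\max\{1,\ \delta|v|/|s^*v|\}.
$$
For each $v\ne0$, this is defined for almost every unit $s$, and $\delta|v|\le|h(s,v)|\le|v|$. Moreover, $h$ is complex-homogeneous in $v$, and $h(Us,Uv)=h(s,v)$ for unitary $U$.

For each $i$ and almost every $s$, there is a linear functional $\ell_{i,s}$ with
$$
|\ell_{i,s}(v)-h(s,v)|\le\epsilon|h(s,v)|\qquad(v\in\mathcal V_i).\tag{13}
$$
Indeed, if $|s^*v|\ge\delta|v|$ throughout $\mathcal V_i$, take $\ell_{i,s}=s^*$. Otherwise let $v_0$ be a normalized element of $\mathcal V_i$ with $|s^*v_0|<\delta$, and take
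$$
\ell_{i,s}=s^*+\big(h(s,v_0)-s^*v_0\big)v_0^*.
$$
This agrees with $h(s,\cdot)$ on multiples of $v_0$. Every other $v\in\mathcal V_i$ has $|s^*v|\ge c|v|$. For such $v$ we have $h(s,v)=s^*v$, and the error is at most $\delta|v|\le\epsilon|h(s,v)|$.

Let the pair $(i,s)$ assign the value $h(s,y_{j\to i})$ to each incoming edge $j\to i$, and the value $(\tau_{ij}/\lambda)h(s,z_{i\to j})$ to each outgoing edge $i\to j$. By (12), the pairs $(i,s)$ and $(j,Z_{i\to j}s)$ assign the same values to both orientations of edge $ij$.

The values on a given oriented edge either all vanish or lie in a compact annulus. Partition them into finitely many Borel cells such that $|w-w'|\le\epsilon|w|$ within a cell. The *type* of $(i,s)$ is the list of the cells of its values. Its *label* on edge $ij$ is the pair of cells for the two orientations.

Draw $s$ uniformly from the unit sphere and discard types of probability zero. Each $Z_{i\to j}$ preserves the uniform measure, so every label has the same probability at both ends of its edge. These are homogeneous linear equations with integer coefficients in the type probabilities. They have a positive real solution, hence a positive integer solution.

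Create that many copies of node $i$ of each type. For each edge $ij$, match copies of $i$ with copies of $j$ that have the same label. The result is a finite cover of the core.

For each copy of $i$, choose a representative $s$ of its type and define its incoming messages by $\tilde y_{j\to i}=\ell_{i,s}(y_{j\to i})$. Then $\tilde y\ne0$, and linearity gives $\tilde z_{i\to j}=\ell_{i,s}(z_{i\to j})$.

By (13) and the matching of labels, on each oriented edge of the cover the numbers $\lambda\tilde y_{i\to j}$ and $\tau_{ij}\tilde z_{i\to j}$ either both vanish or have ratio $1+O(\epsilon)$. The implied constant is absolute. Renaming $\epsilon$, we have proved the following statement.

*For every $\epsilon>0$, some finite cover carries complex scalars $X_{i\to j}$ with $|X_{i\to j}-1|\le\epsilon$ and $\rho(L[X])\ge\Lambda$.*

**Step 4: Hermitian slopes.** Write $X=X'+\mathrm iX''$, where
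$$
X'_{i\to j}=\frac{X_{i\to j}+\overline{X_{j\to i}}}2,\qquad X''_{i\to j}=\frac{X_{i\to j}-\overline{X_{j\to i}}}{2\mathrm i}.
$$
Both families are Hermitian, and their entries are bounded by $1+\epsilon$ and $\epsilon$ respectively. Consider
$$
Y(u)=uX'+\frac{1+u^2}{2\sqrt\epsilon}X''.
$$
At $u_0=-\mathrm i(\sqrt{1+\epsilon}-\sqrt\epsilon)$ we have $Y(u_0)=u_0X$. For $|u|=1$, the family $Y(u)/u$ is Hermitian, with entries bounded by $1+\epsilon+\sqrt\epsilon$.

By (10) and rescaling, there is a Hermitian family $W$ with all $|W_{i\to j}|<1$ and
$$
\rho(L[W])\ge\frac{\sqrt{1+\epsilon}-\sqrt\epsilon}{1+2\epsilon+\sqrt\epsilon}\,\Lambda .
$$
This exceeds $r$ when $\epsilon$ is small enough.

**Step 5: positive slopes.** By continuity of $\rho$, we may assume that $W_{i\to j}=|W_{i\to j}|\zeta^{k_{ij}}\neq0$, where $\zeta=e^{2\pi\mathrm i/N}$ and $k_{ji}=-k_{ij}$ are integers.

Form a further cover with nodes $(i,p)$, for $p\in\mathbb Z_N$, and edges $(i,p)\sim(j,p+k_{ij})$. Give these edges the admissible slopes $\theta=\tau_{ij}|W_{i\to j}|\in(0,1)$. If $y$ is an eigenvector of $L[W]$, then
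$$
\hat y_{(i,p)\to(j,p+k_{ij})}=\zeta^{-p-k_{ij}}\,y_{i\to j}
$$
is an eigenvector of the Jacobian $L$ on this cover, with the same eigenvalue. Indeed, all messages entering $(i,p)$ carry the same factor $\zeta^{-p}$.

The eigenvector lifts to the bipartite double cover. Finally, reattach the trees of $G$ to every copy of their roots, with small positive slopes. By continuity, $\rho(L)>r$ still holds. ∎

### B.2 Proof of the comparison (5)

Closed non-backtracking walks lie in the core, so $\rho(A_0)$ can be computed there. By (11), $\Lambda$ is an eigenvalue of the matrix
$$
T_{i\to j,\,k\to i}=\tau_{ij}\kappa_i(1-\overline{\omega_{ij}}\,\omega_{ik})/2 .
$$
We have $|T|\le A_0$ entrywise, so $\Lambda\le\rho(A_0)$.

Suppose that $G$ has more than one cycle. The core is then connected, has minimum degree at least $2$, and is not a cycle, so its non-backtracking matrix is irreducible. At a node of degree at least $3$, the $\omega_{ij}$ cannot be pairwise opposite. Hence $|T|\ne A_0$, and the Perron–Frobenius theorem makes the inequality strict.

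Finally, (9) gives $0\le\alpha^\star_{i\to j}-\kappa_i\le g_{ij}$. So the choice $\alpha_{i\to j}=\kappa_i$ satisfies (4) with weights $2g_{ij}$ and $r=2\Lambda$. The last two inequalities of (7) then bound an operator norm of $A_0$ by $2\Lambda$. ∎

## C Symmetric loop corrections – Full proofs

*Proof of Theorem 5.4, part 1.* Take $g$ from the proof of Theorem 5.1. On a core edge with $q_i>q_j$, symmetrization lowers $\alpha^\star_{i\to j}$ by
$$
\delta_{ij}=\alpha^\star_{i\to j}(1-q_j/q_i)
$$
and leaves $\alpha^\star_{j\to i}$ unchanged. Since $\alpha^\star_{i\to j}>\alpha^\star_{j\to i}\ge\kappa$, (9) gives $\delta_{ij}\le(1-\chi)g_{ij}$.

Replacing $g_{ij}$ by $g_{ij}+\delta_{ij}$ preserves the matrix inequalities in (4). At most one end of each edge changes, so each product $g_{ij}g_{ji}$ grows by a factor of at most $2-\chi$. ∎

*Proof of part 2.* Let $y>0$ be the Perron vector of $A_0$, and put
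$$
g_{ij}=\frac{\kappa\sum_{k\ne j}y_{k\to i}}{y_{j\to i}}=\frac{\rho(A_0)\,y_{i\to j}}{\tau_{ij}\,y_{j\to i}}.
$$
Then $\tau_{ij}^2g_{ij}g_{ji}=\rho(A_0)^2$. For $\alpha=\kappa$ and $x_j=y_{j\to i}w_j$,
$$
x^\top(D_i\pm C_i)x=\kappa\sum_{j<k}y_{j\to i}\,y_{k\to i}\,(w_j\pm w_k)^2 .
$$
Thus $D_i-C_i\succeq0$. Also $D_i+C_i\succ0$, because the degree is at least $3$.

Now take $\alpha=\kappa+\epsilon$ and weights $g_{ij}-\epsilon$. The first matrix is unchanged, and the second loses $2\epsilon I$. For small $\epsilon>0$, (4) therefore holds with some $r<\rho(A_0)$. ∎

*Proof of part 3.* Take the complete bipartite graph with $N$ left nodes and $N^3$ right nodes. Set $\kappa=\mathbf 1$ and $\tau=\sigma/N^2$, where $\sigma=2\Lambda_0>\sqrt2$. By Section 6, $\Lambda=\Lambda_0$.

Suppose that, for arbitrarily large $N$, some symmetric $\alpha$ has $\rho(L)\le1$ for all admissible $\beta$. Lower $\sigma$ by a fixed amount, keeping $\sigma>\sqrt2$. By homogeneity, we now have $\rho(L)<1$ for all slopes in $[0,\tau]$. Put $a_{ij}=\tau\alpha_{ij}$.

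*Single edges.* If only one edge has a nonzero slope, equal to $\tau$, then $L$ has eigenvalues $\pm\tau(1-\alpha_{ij})$. Hence $|a_{ij}|<2$.

*Stars.* Give slope $\tau$ to the edges from a left node $i$ to a set $U$, and slope zero to all others. On the messages from $U$ to $i$, the matrix $L^2$ acts as
$$
T=\operatorname{diag}(w_j\alpha_{ij})-w\mathbf 1^\top,\qquad w_j=\tau^2(\alpha_{ij}-1).
$$

For $U=\{j:\alpha_{ij}<0\}$, we have $T\ge|w|\mathbf 1^\top$ entrywise. Therefore
$$
\sum_{j:\,a_{ij}<0}\tau|a_{ij}|\le\sum_{j\in U}|w_j|\le\rho(T)<1.\tag{14}
$$

For $U=\{j:\alpha_{ij}>1\}$, the inequality $\det(I+T)>0$ reads $\sum_{j\in U}w_j/(1+w_j\alpha_{ij})<1$. Here $w_j\alpha_{ij}\le a_{ij}^2$ and $w_j=\tau a_{ij}-\tau^2$. Edges with $0\le\alpha_{ij}\le1$ have $\tau a_{ij}\le\tau^2$. It follows that
$$
\sum_{j:\,a_{ij}\ge0}\frac{\tau a_{ij}}{1+a_{ij}^2}\le1+\tau^2N^3=1+o(1).\tag{15}
$$

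Let $E_0$ be the set of edges with $|a_{ij}|\le N^{-1/2}$. By (14) and (15), each left node has $O(N^{5/2})$ edges outside $E_0$. Thus $|E_0|=(1-o(1))N^4$.

*The subgraph $E_0$.* Give slope $s\tau$ to the edges of $E_0$, where $0\le s\le1$, and slope zero to the others. Define a symmetric matrix $H_s$ by
$$
x^\top H_sx=\sum_ix_i^2+\sum_{ij\in E_0}s\tau\,\frac{sa_{ij}(x_i^2+x_j^2)-2x_ix_j}{1-s^2a_{ij}^2}.
$$
Suppose that $H_sx=0$ with $x\ne0$. Put
$$
y_{i\to j}=s\tau\,\frac{x_i-sa_{ij}x_j}{1-s^2a_{ij}^2}
$$
on $E_0$, and $y=0$ elsewhere. Then $\sum_jy_{j\to i}=x_i$, and $y_{i\to j}=s\tau(x_i-\alpha_{ij}y_{j\to i})$ on $E_0$. So $Ly=y\neq0$, which is impossible.

Since $H_0=I$, continuity in $s$ gives $H_1\succ0$.

Now take $x=N^{-1/2}$ on the left and $x=\sigma N^{-3/2}$ on the right. Then $\sum_ix_i^2=1+\sigma^2$. By (15), the terms $\tau a_{ij}(x_i^2+x_j^2)/(1-a_{ij}^2)$ sum to at most $1+o(1)$. The cross terms sum to $-2\sigma^2+o(1)$. Hence
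$$
x^\top H_1x\le2-\sigma^2+o(1)<0
$$
for large $N$, a contradiction. ∎

## D Obstructions on the graph itself – Full proofs

Both proofs expand $\operatorname{tr}L^k$ over closed walks of length $k$. Each edge contributes its slope. A visit to $i$ contributes $\kappa_i$, unless the walk reverses there along edge $ij$, in which case it contributes $\kappa_i-\alpha_{i\to j}$.

*Proof of Theorem 5.5.* Put $\sigma=\rho(S)$. We may assume $\sigma>12\eta\log n$, since otherwise there is nothing to prove. Let $k$ be the largest even integer not exceeding $\sigma/(e\eta)$. As $n\ge3$, we have $\sigma/\eta>13$, and so
$$
k\ge\sigma/(6\eta)>2\log n,\qquad k\ge4 .
$$

Choose independent slopes $\theta_{ij}=\pm\tau_{ij}$ whose signs have mean $x\in[-1,1]$. These are admissible slopes or limits of admissible slopes. The expectation $\mathbb E\operatorname{tr}L^k$ is a polynomial in $x$ of degree at most $k$.

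Its coefficient $T_k$ of $x^k$ comes from the walks with $k$ distinct edges. Such walks never reverse, so each has weight $\prod S_{ij}$, independently of $\alpha$. A real polynomial of degree $k$ with leading coefficient $T_k$ attains modulus at least $2^{1-k}|T_k|$ on $[-1,1]$, by Chebyshev's theorem. Hence some choice of signs satisfies
$$
|\operatorname{tr}L^k|\ge2^{1-k}T_k.\tag{16}
$$

We bound $T_k$ from below by the weight of the closed walks with distinct nodes. The walks that repeat a node at two given positions, at distance $s\in[2,k-2]$, have total weight
$$
\sum_i(S^s)_{ii}(S^{k-s})_{ii}
\le\sum_i(S^2)_{ii}(S^{k-2})_{ii}
\le\eta^2\operatorname{tr}S^{k-2}
\le\frac{\eta^2n^{2/k}}{\sigma^2}\operatorname{tr}S^k .
$$
The first inequality follows from log-convexity of the absolute moments of the spectral measure of $S$ at $i$. The last uses Hölder's inequality and $\operatorname{tr}S^k\ge\sigma^k$.

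There are fewer than $k^2/2$ pairs of positions, and $n^{2/k}\le e$. Therefore $T_k\ge\frac12\operatorname{tr}S^k\ge\sigma^k/2$.

Since $L$ has dimension at most $n^2$, (16) gives
$$
\rho(L)\ge\frac\sigma2\,n^{-2/k}\ge\frac\sigma2-\frac{\sigma\log n}k\ge\frac\sigma2-6\eta\log n .
$$
The second inequality of the theorem follows from (3). ∎

*Proof of Theorem 5.6.* Put $\theta=\tanh J$ and $b_{ij}=1-\alpha_{ij}$. Classify closed walks $(v_0,v_1,v_2,v_3)$ according to whether $v_0=v_2$ and whether $v_1=v_3$. This gives
$$
\theta^{-4}\operatorname{tr}L^4
=2d^2(d-1)^2+2\sum_i\Big[\Big(\sum_jb_{ij}\Big)^2-\sum_jb_{ij}^2\Big]+2\sum_{\text{edges}}b_{ij}^4 .
$$
Drop the squared sums and use $2b^4-4b^2\ge-2$ on each of the $d^2$ edges. We obtain
$$
\operatorname{tr}L^4\ge2d^2\cdot d(d-2)\,\theta^4 .
$$
The dimension of $L$ is $2d^2$, so $\rho(L)^4\ge d(d-2)\theta^4>1$. For $d=3$ and $J=1$, the hypothesis holds because $3\tanh^41>1.009$.

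For the last claim, note that all $C_i$ are invertible for almost every symmetric $\alpha$. The map $F$ is then a diffeomorphism onto its image.

We use the center-stable manifold theorem (Shub, 1987, Theorem III.7). It states that the points whose forward orbits stay in a small neighborhood of a fixed point lie on a $C^1$ disc. The dimension of this disc is the number of eigenvalues of the Jacobian of modulus at most $1$. Since $\rho(L)>1$, the disc at $0$ and all its iterated preimages are null sets. So almost no initialization tends to $0$.

Write $M=(x,y)$ for the left-to-right and right-to-left messages. Then $F(x,y)=(F_1(y),F_2(x))$ with $F_1$ and $F_2$ odd. If $(x_t,y_t)$ is the orbit of $(x,y)$, the orbit of $(x,-y)$ is $(-1)^t(x_t,-y_t)$. Both orbits can have a limit only if $(x_t,y_t)\to0$.

Up to a null set, the set of initializations with a limit is therefore disjoint from its image under $(x,y)\mapsto(x,-y)$. This map preserves the Gaussian law, so that set has probability at most $1/2$. ∎
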